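# Memory Cost of Asymptotically Reversible Entanglement Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito, Kumagai and Hayashi determined when $n$ copies of a bipartite pure state can be converted into copies of another state and then recovered with vanishing error. Their conversion acts on all copies at once. We ask how much quantum memory is needed when the copies arrive and leave one at a time, on a schedule fixed in advance. Consider two finite-dimensional states with non-flat Schmidt coefficients and no locally equivalent tensor powers. Let $k$ be the order up to which the cumulants of their entanglement spectra are proportional. We prove that conversion and recovery are asymptotically compatible if and only if $k\ge2$ and the number of memory qubits grows faster than $n^{1/(2k)}$. At this critical scale, for inputs and outputs at steady rates, we derive the exact limit of the optimal fidelity under LOCC. For non-lattice states we also derive it under local unitary operations. For $k=2$ the limits are given by elliptic integrals and show two effects that disappear with unlimited memory. Classical communication strictly improves the fidelity, and one direction of LOCC conversion needs about $3.17$ times as much memory as the other.

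## I. Introduction

Local operations and classical communication (LOCC) convert copies of a pure entangled state $\psi$ into copies of another state $\phi$ at the rate $S_\psi/S_\phi$, the ratio of their entanglement entropies [1]. In general the conversion cannot be undone without losing copies [2]. Ito, Kumagai and Hayashi [3], building on the second-order analysis in [4], showed that conversion and lossless recovery both have vanishing error exactly when
$$C_{\psi\phi}:=\frac{S_\psi/V_\psi}{S_\phi/V_\phi}=1,$$
where $V$ is the variance of the entanglement spectrum. For non-lattice states, local unitary (LU) operations then suffice. This condition is now called resonance [5]. Ao, Philip and Streltsov [6] recently determined the asymptotic rates without communication for all bipartite pure states, including lattice states.

These protocols hold all $n$ copies at once. A device in a quantum network would instead receive a stream of pairs and deliver another stream. How large must its quantum memory be? The entanglement passing through it fluctuates on the scale $\sqrt n$, which suggests a buffer of that size. We show that at resonance a much smaller memory suffices, and we determine its size.

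Memory restrictions have been studied for related tasks. Blume-Kohout, Croke and Gottesman [7] concentrate entanglement with $O(\log n)$ qubits, but the length of their output fluctuates. Kumagai and Hayashi [8] treat block conversions through a restricted storage. Lipka-Bartosik and Korzekwa [9] give sufficient sizes for correlated catalysts and observe that resonance reduces them. Li and Lipka-Bartosik [10] compare the memory needed for sequential and collective state preparation, and identify catalysis as the stationary limit of the former. To our knowledge, even the order of the memory needed for reversible conversion at resonance was unknown.

Two ideas below have earlier sources. An entangled reservoir with a broad spectrum appears in embezzlement [11] and in entanglement batteries [12]. Characteristic functions and local limit theorems for the spectrum are used in [6]. Our new ingredients are an inequality that charges each output for the change it causes in the memory, and a protocol that asymptotically attains this inequality.

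Section II gives the necessary and sufficient growth of the memory. Section III gives the limiting fidelity at the critical scale, evaluates it for second-order resonance, and provides examples. Section IV concludes. The theorems are proved in the Appendices.

## II. Compatibility between Conversion and Recovery with Limited Memory

Logarithms are natural. The *spectrum* of a bipartite pure state $\Omega$ with nonzero squared Schmidt coefficients $p_i$ is the probability measure
$$\pi_\Omega:=\sum_i p_i\,\delta_{-\log p_i}.$$
Tensor products correspond to convolutions. Let $\kappa_i(\Omega)$ be the cumulants of $\pi_\Omega$, so that $\kappa_1=S_\Omega$ and $\kappa_2=V_\Omega$. A state is *non-lattice* if its spectrum is not supported on an arithmetic progression.

Throughout, $\psi$ and $\phi$ are finite-dimensional, $V_\psi,V_\phi>0$, and $r:=S_\psi/S_\phi$. The *resonance order* $k$ is the largest integer such that
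$$\kappa_i(\psi)=r\kappa_i(\phi)\qquad(1\le i\le k),$$
with $k=\infty$ if all these equalities hold. Thus $k\ge1$ always, and $k\ge2$ means $C_{\psi\phi}=1$.

**Proposition 1.** *We have $k=\infty$ if and only if some tensor power of $\psi$ and some tensor power of $\phi$ have the same nonzero Schmidt coefficients.*

In that case blocks of bounded length convert exactly. We therefore assume $k<\infty$ and put
$$\Delta:=\frac{\kappa_{k+1}(\psi)-r\kappa_{k+1}(\phi)}{(k+1)!}\ne0 .$$

A *schedule* is an ordering of $n$ input events and $m$ output events, fixed in advance. Alice and Bob each have a memory of dimension $D$, initially in a blank state $|0\rangle$. We call $s:=\log D$ the *memory size*. A *streaming LOCC conversion* proceeds as follows.

- At an input event, an LOCC operation maps the memories and one copy of $\psi$ to the memories.
- At an output event, an LOCC operation maps the memories to the memories and one output pair. That pair is never touched again.

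Classical records are unlimited and may control later operations. As in [13], only quantum storage between events is counted. The fidelity is $F=\langle\phi^{\otimes m}|\rho|\phi^{\otimes m}\rangle^{1/2}$, where $\rho$ is the joint state of all outputs.

In a *streaming LU conversion*, each event is a product of local unitaries on the memories and the current pair, and each output pair starts blank. The fidelity is the modulus of the overlap with the state in which the outputs are $\phi^{\otimes m}$ and the memories and used inputs are blank.

With the Bures distance $B=\sqrt{1-F}$, we restrict the conversion-recovery error of [3] to
$$\delta_n(\psi,\phi\,|\,s):=\inf_{m,\mathcal C,\mathcal R}\Big[B\big(\mathcal C(\psi^{\otimes n}),\phi^{\otimes m}\big)+B\big(\psi^{\otimes n},\mathcal R\circ\mathcal C(\psi^{\otimes n})\big)\Big].$$
Here $\mathcal C$ and $\mathcal R$ are streaming LOCC conversions with memory size $s$ and arbitrary schedules.

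**Theorem 1.** *Let $k<\infty$. Then $\delta_n(\psi,\phi\,|\,s_n)\to0$ if and only if*
$$C_{\psi\phi}=1\qquad\text{and}\qquad s_n/n^{1/(2k)}\to\infty .$$
*When these conditions hold and both states are non-lattice, both conversions can be streaming LU conversions.*

In particular, any memory growing faster than $n^{1/4}$ suffices at resonance. The necessity of the memory condition comes from the following finite-length bound, which also holds off resonance.

**Theorem 2.** *Let $1\le k<\infty$. There is $c=c(\psi,\phi)>0$ such that, whenever $1/c\le s\le cn^{1/(k+1)}$ and $|m-rn|\le cn/s^k$, every streaming LOCC conversion satisfies*
$$F\le\exp(-cn/s^{2k}).$$

The exponent can be understood roughly as follows. The first $k$ cumulants of the inputs and outputs cancel. What remains deforms a memory spectrum of width $s$ by about $s^{-k-1}$ per copy. An output error of amplitude $\epsilon$ is orthogonal to $\phi$, and for this reason its first-order effect on the memory spectrum is only about $\epsilon/s$. Hence $\epsilon\approx s^{-k}$, and the squared errors add up to $n/s^{2k}$. Theorem 2 is proved in Appendix B, and Theorem 1 and Proposition 1 in Appendix D.

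## III. Conversion at a Steady Rate

### A. The Asymptotic Formula of the Fidelity

A schedule is *steady* if input $i$ occurs at time $i/n$ and output $j$ at time $\tau+j/m$, for some delay $\tau\ge0$. Inputs come first in a tie. For $X\in\{\mathrm{LU},\mathrm{LOCC}\}$, let $F_X(n,m,s)$ be the supremum of the fidelity over all delays and all streaming conversions of class $X$.

Let $\mathcal A_{\rm LU}$ be the set of real smooth functions of compact support on $\mathbb R$, and let $\mathcal A_{\rm LOCC}$ be the set of nonnegative ones. Define
$$L_a:=2\beta a-2\gamma a^{(k)}-a^2,\qquad J_X(\beta,\gamma):=\sup_{a\in\mathcal A_X}\ \min_{0\le x\le1}L_a(x).\tag{1}$$

**Theorem 3.** *Let $2\le k<\infty$. Suppose that $(m_n-rn)/\sqrt n\to b\in\mathbb R$ and $s_n/n^{1/(2k)}\to\sigma\in(0,\infty)$. Then*
$$\lim_{n\to\infty}F_X(n,m_n,s_n)=\exp\left[-\frac{J_X(bS_\phi,\ \Delta\sigma^{-k})}{8V_\psi}\right]\tag{2}$$
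*holds for $X=\mathrm{LOCC}$. If both states are non-lattice, it also holds for $X=\mathrm{LU}$, and reads*
$$\lim_{n\to\infty}F_{\rm LU}(n,m_n,s_n)=\exp\left[-\frac{b^2S_\phi^2}{8V_\psi}\right]\exp\left[-\frac{\lambda_k\Delta^2}{8V_\psi\sigma^{2k}}\right],\tag{3}$$
*where $\lambda_k:=J_{\rm LU}(0,1)\in(0,\infty)$ depends only on $k$.*

The first factor of (3) is the fidelity formula of [3] at $C_{\psi\phi}=1$. The second is the exact cost of the limited memory. The constant $\lambda_k$ is the infimum of $\int(\varrho^{(k)})^2/\varrho$ over smooth probability densities supported in $[0,1]$. This integral is the Fisher information of order $k$ studied by Bobkov [14].

Our protocol keeps the memory in an entangled state with a smooth spectrum. Each output is a copy of $\phi$ whose Schmidt coefficients are slightly tilted, by an amount that depends on the Schmidt coefficient of the memory. The tilt moves the memory spectrum back into shape. Under LOCC, motion towards smaller entanglement is free, which explains the sign restriction in $\mathcal A_{\rm LOCC}$. The upper bound in (2) is proved in Appendix B and the protocol is constructed in Appendix C.

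### B. Second-Order Resonance

Suppose that $C_{\psi\phi}=1$ but the third cumulants do not match, so that $k=2$. Put
$$I(t_0,t_1):=\int_{t_0}^{t_1}\frac{dt}{\sqrt{t^3+t-t_0^3-t_0}} .$$

**Theorem 4.** *Under the assumptions of Theorem 3 with $k=2$ and $b=0$, the limiting fidelity is $\exp[-6T^4\Delta^2/(V_\psi\sigma^4)]$, where*
$$T=\begin{cases}\sup_{t_0\in\mathbb R}I(t_0,\infty)\approx3.910&\text{for LU (non-lattice states)},\\[2pt] I(0,\infty)=\Gamma(1/4)^2/(2\sqrt\pi)\approx3.708&\text{for LOCC with }\Delta<0,\\[2pt] \sup_{t_0<0}I(t_0,0)\approx1.171&\text{for LOCC with }\Delta>0.\end{cases}$$
*The three constants are strictly decreasing in this order.*

Thus classical communication strictly improves the fidelity at the critical scale. Moreover, exchanging $\psi$ and $\phi$ reverses the sign of $\Delta$ and asymptotically preserves $n\Delta^2/V_\psi$. For any prescribed limiting fidelity in $(0,1)$, the memories needed for the two directions of steady LOCC conversion therefore have the ratio $3.708/1.171\approx3.17$. This ratio is the same for every pair with $k=2$.

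### C. Examples

Every finite order $k\ge2$ occurs. For $0\le i\le k+1$, take $2^i\binom{k+1}{i}$ squared Schmidt coefficients equal to $2^{-k-i}$. Give those with even $i$ to $\psi$ and those with odd $i$ to $\phi$. These are examples of Meshalkin's type from finitary coding, where the variance also acts as an invariant; see Harvey and Peres [15].

Both states are normalized, and the functions $Z_\omega(z):=\mathrm{Tr}(\mathrm{Tr}_B\,\omega)^z$ satisfy
$$Z_\psi(z)-Z_\phi(z)=2^{-kz}(1-2^{1-z})^{k+1}.$$
Since $\log Z_\omega(1-t)$ generates the cumulants, $r=1$ and the resonance order is exactly $k$. Tensoring both states with one non-lattice state gives a non-lattice pair of the same order.

For $k=2$, the state $\psi$ has one coefficient $1/4$ and twelve coefficients $1/16$. The state $\phi$ has six coefficients $1/8$ and eight coefficients $1/32$. Here $V_\psi=\frac34(\log2)^2$ and $\Delta=-\frac14(\log2)^3$. A limiting LOCC fidelity of $0.99$ for the whole steady stream requires about $9.85\,n^{1/4}$ qubits per party for $\psi^{\otimes n}\to\phi^{\otimes n}$. The reverse conversion requires about $3.11\,n^{1/4}$.

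## IV. Conclusion

### A. Summary

At resonance of finite order $k$, the memory threshold for reversible conversion is $n^{1/(2k)}$, with no logarithmic factor. The higher cumulants play no role in the criterion of [3], but they determine this threshold. For steady schedules, the first unmatched cumulant also determines the fidelity at the threshold. For $k=2$, its sign selects the cheaper direction of LOCC conversion.

### B. Future Works

We have not determined whether non-steady schedules improve the constant in (2), although Theorem 2 shows that they cannot improve the exponent. The LU limit for lattice states is also left open. Finally, our protocol is economical in memory, but we give no bound on its gate complexity.

## Appendix A: Spectra and Majorization

We identify densities with measures and write $\langle f,u\rangle=\int u\,df$. The letter $C$ denotes constants independent of $n$ and $s$. We use two standard facts.

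- **Nielsen's theorem [16].** LOCC converts $\Omega$ exactly into $\Omega'$ if, for every $l$, the sum of the $l$ largest squared Schmidt coefficients of $\Omega$ is at most that of $\Omega'$.
- **Vidal's theorem [17].** A concave, unitarily invariant function of the reduced state does not increase on average under LOCC between ensembles of pure states.

The second derivative of $p\,u(-\log p)$ is $(u''-u')(-\log p)/p$. Hence, for $u$ of at most linear growth,
$$u'\ge u''\ \Longrightarrow\ \langle\pi_\Omega,u\rangle\text{ does not increase on average under LOCC}.\tag{A1}$$

### 1. Continuous Schmidt Coefficients

The *spectrum* of a nonnegative square-integrable function $A$ is the image of the measure with density $A^2$ under the map $-2\log A$. Every finite measure $f$ on $\mathbb R$ is the spectrum of a nonincreasing function $A_f$ on $(0,\infty)$, defined by
$$|\{A_f^2\ge e^{-z}\}|=\int_{h\le z}e^h f(dh).$$
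For $f=\pi_\Omega$, this is the step function of the ordered Schmidt coefficients. Put $d(f,g):=\|A_f-A_g\|_2$ and $\mathsf e(t):=e^{-t}1_{t\ge0}$.

**Lemma 1.**

1. *For vectors $\Omega,\Omega'$ of the same system, a local unitary maps $\Omega$ to within $d(\pi_\Omega,\pi_{\Omega'})$ of $\Omega'$.*
2. *If $f,g$ are the spectra of $A,A'$ on a common space, then $d(f,g)\le\|A-A'\|_2$. In particular, convolution with $\pi_\psi$ does not increase $d$.*
3. $d(f,g)^2\le\|(f-g)*\mathsf e\|_1\le\|f-g\|_1$.
4. *Let $f,g$ be probability measures with $f(-\infty,z]\le g(-\infty,z]+\epsilon$ for all $z$. If unit vectors satisfy $d(\pi_\Omega,f)\le\epsilon$ and $d(\pi_{\Omega'},g)\le\epsilon$, then LOCC converts $\Omega$ into a pure state within $\sqrt{10\epsilon}$ of $\Omega'$.*

*Proof.* Part 1 follows by aligning Schmidt bases. Part 2 is the contractivity of decreasing rearrangement in $L^2$. For part 3, use $(A_f-A_g)^2\le|A_f^2-A_g^2|$ and integrate over level sets, noting that $e^{-z}|\{A_f^2\ge e^{-z}\}|=(f*\mathsf e)(z)$.

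For part 4, use
$$\int_0^lA_f^2=\inf_{\lambda>0}\Big[\lambda l+\int(1-\lambda e^h)_+\,f(dh)\Big].$$
The last integrand is nonincreasing and lies in $[0,1]$, so $\int_0^lA_f^2\le\int_0^lA_g^2+\epsilon$. The partial sums for $\Omega$ therefore exceed those for $\Omega'$ by at most $5\epsilon$. Move mass $5\epsilon$, or all that is available, from the smallest squared coefficients of $\Omega'$ to the largest. This changes the vector by at most $\sqrt{10\epsilon}$, and Nielsen's theorem applies. ∎

### 2. Steady Schedules

Let $Pf=f*\pi_\psi$ and $Qf=f*\pi_\phi$, with adjoints $\hat P$ and $\hat Q$. Thus $\hat Qu(h)=\mathbb E\,u(h+Y)$, where $Y\sim\pi_\phi$. For bounded real $t$, put
$$P^{[t]}:=\sum_{i=0}^{k+1}\binom ti(P-1)^i,$$
and define $\hat P^{[t]}$ in the same way.

We write $\equiv$ when two operators have the same Taylor expansion in $\partial=d/dh$ through order $k+1$. By Taylor's theorem, the two sides applied to $u$ then differ by an integral of bounded translates of $u^{(k+2)}$ against a measure of bounded variation. We have $\hat P^{[t]}\equiv\exp(t\sum_i\kappa_i(\psi)\partial^i/i!)$, so exponents add modulo $\equiv$.

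In the setting of Theorem 3, put
$$\beta:=bS_\phi,\qquad\gamma:=\Delta\sigma^{-k},\qquad\beta_n:=(mS_\phi-nS_\psi)/\sqrt n\to\beta .$$
Note that $n^{-1/2}\asymp s^{-k}$ and $mV_\phi/n\to V_\psi$. Comparing cumulants gives
$$\hat Q-\hat P^{[n/m]}\equiv\frac1m\big(\beta_n\sqrt n\,\partial-n\Delta\,\partial^{k+1}\big)+\sum_{i=2}^{k+1}O(n^{-1/2})\,\partial^i.\tag{A2}$$
The same holds for $Q-P^{[n/m]}$ with $\partial$ replaced by $-\partial$.

Let $m_*:=\lfloor m(1-\tau)\rfloor$, and let $e_j$ be the fractional part of $n\tau+jn/m$. For $1\le j\le m_*$, the number of inputs in the time interval $(\tau+(j-1)/m,\ \tau+j/m]$ is
$$l_j=n/m+e_{j-1}-e_j.\tag{A3}$$

## Appendix B: Upper Bounds on the Fidelity

Replace every discarding step by a complete local measurement, so that all branches of the protocol are pure. Imagine testing each output with the projector onto $\phi$ when it is released. For LU conversions, also test whether each used input is blank. These tests commute with all later operations.

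Assume $F>0$. Let $E$ be the sum of the failure probabilities of the tests, each conditioned on passing the earlier ones. Since $F^2$ is at most the probability of passing all tests,
$$F^2\le e^{-E}.\tag{B1}$$
All ensembles below are conditioned on passing the earlier tests. The *mean spectrum* of an ensemble is the average of the spectra of its members. Before and after every operation the Schmidt rank is at most $CD$. Each mean spectrum $f$ is therefore supported on $[0,\infty)$ and satisfies
$$f(s+t,\infty)\le Ce^{-t}.\tag{B2}$$

### 1. The Effect of One Output

**Lemma 2.** *Let an ensemble of pure states of the memories and one output pair have mean spectrum $g$. Suppose that it passes the test with probability $1-\epsilon^2>0$, leaving the memories with mean spectrum $f$. For a real $C^2$ function $u$ with $\|u\|_*:=\|u\|_\infty+\|u'\|_\infty+\|u''\|_\infty<\infty$, put*
$$v:=u-u',\qquad W(h):=\mathrm{Var}\,v(h+Y).$$
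*Then, with an absolute constant $C$,*
$$|\langle g,u\rangle-\langle f,\hat Qu\rangle|\le2\epsilon\,\langle f,W\rangle^{1/2}+C\|u\|_*\epsilon^2.\tag{B3}$$
*The same holds for a blank test, with $Y=0$ and hence $W=0$.*

*Proof.* Let $G(t)=t^2u(-2\log|t|)$, with $G(0)=0$. Its derivative $G'(t)=2t\,v(-2\log|t|)$ has Lipschitz constant at most $6\|u\|_*$. For Hermitian matrices $H,H'$ with eigenpairs $(t_i,x_i)$ and $(t'_j,x'_j)$,
$$\mathrm{Tr}[G(H')-G(H)-G'(H)(H'-H)]=\sum_{i,j}|\langle x_i|x'_j\rangle|^2\big[G(t'_j)-G(t_i)-G'(t_i)(t'_j-t_i)\big].$$
The modulus of this expression is at most $3\|u\|_*\mathrm{Tr}(H'-H)^2$. Apply it to the Hermitian dilations $\left(\begin{smallmatrix}0&N\\N^\dagger&0\end{smallmatrix}\right)$ of the coefficient matrices $N$ of two states $\Omega_0,\Omega$. With $K=-\log\mathrm{Tr}_B\,\Omega_0$ on its support, we obtain
$$\big|\langle\pi_\Omega-\pi_{\Omega_0},u\rangle-2\,\mathrm{Re}\langle\Omega-\Omega_0|v(K)|\Omega_0\rangle\big|\le3\|u\|_*\|\Omega-\Omega_0\|^2.\tag{B4}$$

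Write a member of the ensemble as $\Omega=\mu M\otimes\phi+\Xi$. Here $M$ is a unit vector, $\mu\ge0$, and $\Xi$ is orthogonal to every vector of the form $M'\otimes\phi$. Take $\Omega_0=M\otimes\phi$. Then $1-\mu\le\|\Xi\|^2$ and $\|\Omega-\Omega_0\|^2\le2\|\Xi\|^2$.

In the product Schmidt basis, $v(K)$ multiplies by $v(h+y)$. Subtracting $\hat Qv(h)$ from this multiplier changes $v(K)\Omega_0$ by a vector of the form $M'\otimes\phi$. Therefore
$$|\langle\Xi|v(K)|\Omega_0\rangle|\le\|\Xi\|\,\langle\pi_M,W\rangle^{1/2}.$$
Since $W\le\|u\|_*^2$, inserting factors of $\mu$ costs only $C\|u\|_*\|\Xi\|^2$. Thus (B4) gives
$$|\langle\pi_\Omega,u\rangle-\mu^2\langle\pi_M,\hat Qu\rangle|\le2\|\Xi\|\,\langle\mu^2\pi_M,W\rangle^{1/2}+C\|u\|_*\|\Xi\|^2.$$
Over the ensemble, $\|\Xi\|^2$ averages to $\epsilon^2$ and $\mu^2\pi_M$ averages to $(1-\epsilon^2)f$. The Cauchy–Schwarz inequality now gives (B3). ∎

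### 2. Proof of Theorem 2

Put $\chi(f)=\langle f,e^{ih/s}\rangle$. Since $\cos1>1/2$, (B2) shows that $\mathrm{Re}\,\chi\ge1/2$ throughout the protocol when $s$ is large. On this half-plane the principal logarithm is Lipschitz. We follow $\chi$ through the three kinds of step.

- Receiving an input multiplies $\chi$ by $\chi(\pi_\psi)$.
- The functions $2h/s\pm\cos(h/s+\vartheta)$ satisfy (A1) for every $\vartheta$. Hence an LOCC operation changes $\chi$ by at most $2/s$ times the decrease it causes in $\langle f,h\rangle$.
- For a test with failure probability $\epsilon_j^2$, Lemma 2 gives $|\chi(g)-\chi(f)\chi(\pi_\phi)|\le C(\epsilon_j/s+\epsilon_j^2)$.

Let $\Lambda$ be the sum of the decreases in the second item. Telescoping $\log\chi$ and using $\sum_j\epsilon_j\le\sqrt{mE}$ gives
$$|n\log\chi(\pi_\psi)-m\log\chi(\pi_\phi)|\le C\big(1+\Lambda/s+\sqrt{mE}/s+E\big).\tag{B5}$$

To bound $\Lambda$, apply Lemma 2 to $u(h)=sU(h/s)$, where $U$ is smooth, compactly supported, and equal to the identity on $[0,2]$. Together with (B2), this shows that a test changes the mean by $-S_\phi+O(\epsilon_j+s\epsilon_j^2+se^{-s})$. The mean starts at zero and ends nonnegative, so
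$$\Lambda\le C\big(|m-rn|+\sqrt{mE}+sE+mse^{-s}\big).$$

By the cumulant expansion, the left side of (B5) is at least $|\Delta|n/(2s^{k+1})-C|m-rn|/s$ for large $s$. Hence
$$n/s^k\le C\big(s+|m-rn|+mse^{-s}+\sqrt{mE}+sE\big).$$
For small $c$, the hypotheses give $m\le2rn$ and allow the first three terms to be absorbed on the left. It follows that
$$E\ge C^{-1}\min\{n/s^{2k},\,n/s^{k+1}\}=C^{-1}n/s^{2k}.$$
Now use (B1) and decrease $c$ if necessary. ∎

### 3. The Upper Bound in Theorem 3

If $\tau>n^{-1/2}$, at least $m/\sqrt n$ outputs follow the last input. They are produced from Schmidt rank at most $D$. Hence $F^2\le Dq_{\max}^{m/\sqrt n}\to0$, where $q_{\max}<1$ is the largest squared Schmidt coefficient of $\phi$. We may thus assume $\tau\le n^{-1/2}$, so that $m_*/m\to1$.

Fix $a\in\mathcal A_X$ and add a small positive multiple of $\operatorname{sech}$ to it. This changes $\min_{[0,1]}L_a$ arbitrarily little. In the LOCC case it ensures $a>0$ and $|a'|\le Ca$. Define
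$$v(h)=\frac1{2V_\psi\sqrt n}\int_{-\infty}^ha(t/s)\,dt,\qquad u(h)=\int_0^\infty e^{-t}v(h+t)\,dt,\qquad u_j=\hat P^{[e_j]}u.$$
Then $u-u'=v$, and uniformly in $h$ and $j$,
$$v^{(i)}=O(s^{1-k-i}),\qquad u_j^{(i)}=v^{(i)}+O(s^{-k-i}).$$
In particular $\|u_j\|_*\to0$, because $k\ge2$. In the LOCC case, $u_j'-u_j''=v'(1+O(1/s))>0$, so (A1) applies to $u_j$ and to every $\hat P^lu_j$. The variance function associated with $u_j$ in Lemma 2 is
$$W_j=V_\phi(v')^2+O(s^{-2k-1}).$$

Let $f_j$ be the mean spectrum after the test of output $j$. Let $E_j$ be the sum of the failure probabilities of that test and of any blank tests since output $j-1$. Between tests, use (A1) for LOCC and invariance of the spectrum for LU. At the tests, use Lemma 2 and $2\epsilon\sqrt x\le\epsilon^2+x$. For $2\le j\le m_*$ this yields
$$\langle f_{j-1},\hat P^{l_j}u_j\rangle\ge\langle f_j,\hat Qu_j-W_j\rangle-(1+o(1))E_j.\tag{B6}$$
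On the other hand, (A2) and (A3) give
$$\hat P^{l_j}u_j=\hat Qu_{j-1}-\frac1m\big(\beta_n\sqrt n\,v'-n\Delta\,v^{(k+1)}\big)+O(s^{-2k-1}).$$

Sum (B6) over $j$. The terms $\langle f_j,\hat Qu_j\rangle$ telescope to $o(1)$, and the remainders add up to $O(ms^{-2k-1})=o(1)$. Substituting the definition of $v$, we find
$$(1+o(1))E\ge\frac1{4V_\psi m}\sum_{j=1}^{m_*}\int L_a(h/s)\,f_j(dh)-o(1).$$
By (B2), each integral is at least $\min_{[0,1]}L_a-o(1)$. All estimates are uniform over protocols. Taking the supremum over $a$ and using (B1) proves the upper bound in (2). ∎

## Appendix C: Achievability

We work in the setting of Theorem 3. An error is *negligible* if it can be made $O(n^{-N})$ for any prescribed $N$. Square roots of negligible errors are negligible, and $O(n)$ of them add up to $o(1)$.

### 1. Smooth Memory States

A probability measure *fits* if its mass outside $[\sqrt s,s]$ is negligible. Let $\Pi$ average a function over each interval $(l-1,l]$ with $1\le l\le D$, and set it to zero beyond $D$. For nonincreasing $A\ge0$,
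$$\|A-\Pi A\|_2^2\le2\int_0^1A^2+\int_D^\infty A^2,\tag{C1}$$
because $\sum_{l\ge2}(A(l-1)-A(l))^2\le A(1)^2$.

If $f$ fits, the right side is negligible for $A=A_f$. Indeed, $\int_0^1A_f^2\le f(-\infty,\sqrt s)+e^{-\sqrt s}$, and $A_f(t)^2\le1/t$ gives $\int_D^\infty A_f^2\le f(s,\infty)$. Hence the normalized memory state
$$M_f\propto\sum_{l\le D}(\Pi A_f)(l)\,|l\rangle|l\rangle$$
has a spectrum at negligible distance $d$ from $f$.

Let $w\in[\sqrt s,s]$ be a width. We write $g\in\mathcal O_p$ for a family of smooth functions if, for every $i\ge0$,
$$\|g^{(i)}\|_\infty\le(\log s)^{C_i}\,w^{-p-i},$$
with $C_i$ independent of $n$, $w$ and the step of the protocol. Constants count as functions. Orders add under multiplication and increase by one under differentiation.

A positive probability density $f$ is *regular* if it fits, $f'/f\in\mathcal O_1$, and
$$\min\Big\{\int_{-\infty}^hf,\ \int_h^\infty f\Big\}\le(\log s)^C\,w\,f(h)\quad\text{for all }h.\tag{C2}$$
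For regular $f$, bounded translates of $f^{(i)}$ lie in $f\mathcal O_i$, and every probability density in $f(1+\mathcal O_1)$ is regular. Moreover,
$$R\in\mathcal O_{p+1},\ \int fR=0\quad\Longrightarrow\quad fR=(f\xi)'\ \text{ with }\ \xi:=\frac1f\int_{-\infty}^hfR\in\mathcal O_p.\tag{C3}$$
The bound on $\xi$ follows from (C2). The bounds on its derivatives follow from $\xi'=R-\xi f'/f$.

Absorbing an input is now immediate. For regular $f$, Lemma 1 gives a local unitary that maps $M_f\otimes\psi$ to $M_{Pf}\otimes|00\rangle$ with negligible error.

### 2. Releasing One Output

**Lemma 3.** *Let $f$ be regular, $p\ge2$ and $\xi\in\mathcal O_p$. Let $g$ be a probability density with*
$$g=Qf+(f\xi)'+f\mathcal O_{p+2}.$$
*Then a local unitary maps $M_g\otimes|00\rangle$ to a state whose component along the output $\phi$ is $\mu M_f$, up to negligible error, where*
$$-\log\mu^2=\frac1{4V_\phi}\int f\xi^2+\mathcal O_{2p+1}.\tag{C4}$$

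We call $-\log\mu^2$ the *cost* of the output.

*Proof.* Let $q_i$ be the squared Schmidt coefficients of $\phi$, and put $y_i=-\log q_i$ and $\tilde y_i=y_i-S_\phi$. For a function $\alpha\in\mathcal O_2$ and a constant $t\in\mathcal O_2$, define functions on $(0,\infty)$ by
$$\Psi_i=e^{t/2}\sqrt{q_i}\,A_f\,\big[1+\tilde y_i\,\alpha(-2\log A_f)\big].$$
Since $\sum_iq_i\tilde y_i=0$,
$$\sum_i\sqrt{q_i}\,\Psi_i=e^{t/2}A_f,\qquad\sum_i\|\Psi_i\|_2^2=e^t\Big(1+V_\phi\int f\alpha^2\Big).\tag{C5}$$
We will choose $\alpha$ and $t$ so that the spectrum $f_{\alpha,t}$ of the family $(\Psi_i)$ is almost $g$.

For a test function $u$,
$$\langle f_{\alpha,t},u\rangle=e^t\sum_iq_i\int f(h)\,[1+\tilde y_i\alpha(h)]^2\,u(z_i(h))\,dh,$$
where $z_i(h)=h+y_i-t-2\log[1+\tilde y_i\alpha(h)]$. For large $s$, the map $z_i$ is an increasing diffeomorphism with inverse $H_i(z)=z-y_i+\mathcal O_2$. We have $f_{0,0}=Qf$ and
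$$\partial_tf_{\alpha,t}=(1+\partial)f_{\alpha,t}=f(1+\mathcal O_1).$$
The derivative with respect to $\alpha$ in a direction $\alpha_1\in\mathcal O_q$, $q\ge2$, is
$$2e^t(1+\partial)\sum_iq_i\tilde y_i\,H_i'\cdot\big[f\alpha_1(1+\tilde y_i\alpha)\big]\circ H_i.$$
By Taylor's theorem, the factor multiplying $q_i\tilde y_i$ is $f\alpha_1-y_i(f\alpha_1)'+f\mathcal O_{q+2}$. Use $\sum_iq_i\tilde y_i=0$ and $\sum_iq_i\tilde y_iy_i=V_\phi$, and integrate along a segment. For any constant $t_1\in\mathcal O_{q+1}$, we obtain
$$f_{\alpha+\alpha_1,t+t_1}-f_{\alpha,t}=-2V_\phi(f\alpha_1)'+t_1f+f\mathcal O_{q+2}.\tag{C6}$$

Start with $\alpha=-\xi/(2V_\phi)$ and $t=0$. By (C6), the residual $R=(g-f_{\alpha,t})/f$ lies in $\mathcal O_{p+2}$. Whenever $R\in\mathcal O_{q+1}$, put $t_1=\int fR$ and use (C3) to solve
$$-2V_\phi(f\alpha_1)'=f(R-t_1),\qquad\alpha_1\in\mathcal O_q.$$
By (C6), the new residual lies in $\mathcal O_{q+2}$. After finitely many repetitions, $\|f_{\alpha,t}-g\|_1$ is negligible and $\alpha=-\xi/(2V_\phi)+\mathcal O_{p+1}$. The total mass in (C5) is then one up to negligible error. This gives (C4) for $\mu=e^{t/2}$.

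Each $\Psi_i$ is nonincreasing, because $z_i$ is increasing, and is at most $2A_f$. By (C1) and Lemma 1, a local unitary therefore maps $M_g\otimes|00\rangle$ to within negligible distance of
$$\sum_{l\le D}\sum_i(\Pi\Psi_i)(l)\,|l,i\rangle|l,i\rangle .$$
Since $\Pi$ is linear, (C5) shows that the component of this vector along $\phi$ is $\mu\sum_l(\Pi A_f)(l)|l\rangle|l\rangle$. ∎

### 3. Choice of the Memory Spectrum

Put
$$\varepsilon=(\log s)^{-4},\qquad\eta=\varepsilon^{2k+1},\qquad\zeta(x)=\frac{\operatorname{sech}(x/\varepsilon)}{\pi\varepsilon},\qquad w_*=s-\frac s{\log s}.$$
Let $\mathsf u$ be the uniform law on $[0,1]$. For a probability measure $\nu$ on $[0,1]$ and $\sqrt s\le w\le w_*$, define
$$\varrho_\nu=\big((1-\eta)\nu+\eta\mathsf u\big)*\zeta,\qquad f_{\nu,w}(h)=\frac1w\,\varrho_\nu\Big(\frac12+\frac{h-s/2}w\Big).$$

**Lemma 4.** *Uniformly in $\nu$ and $\nu'$, the density $f_{\nu,w}$ is regular and $f_{\nu',w}/f_{\nu,w}\in\mathcal O_0$.*

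*Proof.* The mass outside $[\sqrt s,s]$ is $O(e^{-(\log s)^3/4})$. The bounds $|\zeta^{(i)}|\le C_i\varepsilon^{-i}\zeta$ pass to mixtures and give $f'/f\in\mathcal O_1$. On $[0,1]$ we have $\varrho_\nu\ge\eta/3$, which gives (C2) there. Outside $[0,1]$, (C2) follows from the symmetry of $\zeta$ and from $\int_x^\infty\zeta\le2\varepsilon\zeta(x)$ for $x\ge0$.

Finally, $|\zeta'|\le\zeta/\varepsilon$ implies $\zeta(x-y)\le C\varepsilon^{-1}(\mathsf u*\zeta)(x)$ for $y\in[0,1]$. So $f_{\nu',w}/f_{\nu,w}\le C/(\varepsilon\eta)$, and the logarithmic derivative of this ratio lies in $\mathcal O_1$. ∎

For a probability measure $\nu$ on $\mathbb R$, let $\Phi(\nu)=\sup_{a\in\mathcal A_X}\int L_a\,d\nu$. This functional is nonnegative, convex and translation invariant. The integral is concave in $a$ and continuous and affine in $\nu$, and the probability measures on $[0,1]$ form a weakly compact convex set. The minimax theorem [18] therefore provides a measure $\nu_*$ on $[0,1]$ with
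$$\Phi(\nu_*)=J_X(\beta,\gamma).$$

Let $\Theta(x)=x^2$ for LU and $\Theta(x)=(x_+)^2$ for LOCC. Integrating by parts and optimizing over $a$ gives
$$\Phi(\varrho_\nu)=\int\varrho_\nu\,\Theta(\omega_\nu),\qquad\omega_\nu:=\beta-(-1)^k\gamma\,\varrho_\nu^{(k)}/\varrho_\nu .$$
Convexity and translation invariance give $\Phi(\nu_**\zeta)\le\Phi(\nu_*)$. Also $\Phi(\mathsf u*\zeta)=O(\varepsilon^{-2k})$. Consequently,
$$\int\varrho_{\nu_*}\,\Theta(\omega_{\nu_*})\le J_X(\beta,\gamma)+O(\varepsilon).\tag{C7}$$

### 4. Stationary Steps and Transitions

Step $j$ absorbs $l_j$ inputs and releases output $j$. Given densities $\bar f_j=f_{\nu_j,w}$, we aim to leave the memory in $M_{f_j}$, where
$$f_j=P^{[-e_j]}\bar f_j\in\bar f_j(1+\mathcal O_1).$$
This density is regular. Just before output $j$, the memory state is $M_{g_j}$ with $g_j=P^{l_j}f_{j-1}$.

**Stationary steps.** Take $\bar f_{j-1}=\bar f_j=\bar f:=f_{\nu_*,w_*}$. By (A2) and (A3),
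$$g_j=Qf_j+(f_j\xi)'+f_j\mathcal O_{k+2},$$
where
$$\xi=\frac{\sqrt n}{m}\,\omega\in\mathcal O_k,\qquad\omega=\beta_n-(-1)^k\sqrt n\,\Delta\,\bar f^{(k)}/\bar f .$$
Since $\sqrt n\Delta/w_*^k\to\gamma\ne0$, in the rescaled variable we have $\omega=(1+o(1))\,\omega_{\nu_*}+o(1)$, where both $o(1)$ terms are constants.

For LU, apply Lemma 3 with $p=k$. For LOCC, first put
$$\tilde\omega=\tfrac12\big(\omega+\sqrt{\omega^2+\varepsilon^2}\big),\qquad\tilde\xi=\frac{\sqrt n}m\,\tilde\omega\in\mathcal O_k,\qquad\tilde g_j=g_j+\big(f_j(\tilde\xi-\xi)\big)'.$$
We have $\omega_+\le\tilde\omega\le\omega_++\varepsilon/2$. The density $\tilde g_j$ is regular, and its distribution function exceeds that of $g_j$ by $f_j(\tilde\xi-\xi)\ge0$. Part 4 of Lemma 1 converts $M_{g_j}$ into $M_{\tilde g_j}$ with negligible error. Then apply Lemma 3 with $\tilde\xi$.

There are at most $m$ stationary steps, and their remainders in (C4) add up to $o(1)$. By (C7), in both cases their total cost is at most
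$$\frac n{4mV_\phi}J_X(\beta,\gamma)+o(1)=\frac{J_X(\beta,\gamma)}{4V_\psi}+o(1).\tag{C8}$$

**Transitions.** At a fixed width $w$, move $\nu_j$ linearly from any $\nu$ to any $\nu'$ in $\lceil w^3\rceil$ steps. Lemma 4 gives $\bar f_j-\bar f_{j-1}\in\bar f_j\mathcal O_3$. Together with (A2), (A3) and $k\ge2$, this gives $g_j-Qf_j\in f_j\mathcal O_3$. The difference has integral zero, so by (C3) it equals $(f_j\xi)'$ for some $\xi\in\mathcal O_2$. By Lemma 3, each step costs $\mathcal O_4$. The whole transition thus uses only local unitaries and costs at most $(\log s)^C/w$.

### 5. Filling and Emptying the Memory

Choose $\tau=s/(2nS_\psi)$. Let $\mathcal N_w$ be the normal law with mean $s/2$ and standard deviation $w/\log s$, and put $w_0=\sqrt{sV_\psi/(2S_\psi)}\,\log s$.

**Loading.** The first $\ell=\lfloor n\tau\rfloor$ inputs are compressed as they arrive. For each length, at most $D$ strings of Schmidt indices have probability at least $1/D$, and their prefixes have the same property. Number these strings. Each party applies a permutation that sends the number of the prefix and the new index to the number of the extended string and a blank.

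Since $\ell S_\psi=s/2+O(1)$, the law of large numbers shows that the retained strings have total probability $1-o(1)$. Up to error $o(1)$, the used inputs are blank and the memory spectrum is $\pi_\psi^{*\ell}$. Its mean and variance differ from those of $\mathcal N_{w_0}$ by $O(1)$.

For LOCC, the central limit theorem and part 4 of Lemma 1 convert this state into $M_{\mathcal N_{w_0}}$ with error $o(1)$.

For LU we use Stone's local limit theorem [19]. It states that, for a non-lattice law $\pi$ of finite variance and each fixed $t>0$,
$$\pi^{*\ell}(z,z+t]=t\varphi_\ell(z)+o(\ell^{-1/2})$$
uniformly in $z$, where $\varphi_\ell$ is the normal density with the mean and variance of $\pi^{*\ell}$. Approximating $\mathsf e$ by step functions shows that $\pi_\psi^{*\ell}*\mathsf e$ is uniformly within $o(\ell^{-1/2})$ of the density of $\mathcal N_{w_0}$. The same is true of $\mathcal N_{w_0}*\mathsf e$. By Scheffé's lemma after rescaling, their $L^1$ distance tends to zero. Parts 1 and 3 of Lemma 1 then give $M_{\mathcal N_{w_0}}$ with error $o(1)$.

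**Widening.** Choose $w_0<w_1<\dots<w_L=w_*$ with $w_i\le2w_{i-1}$ and $L=O(\log s)$. For $w/2\le w'\le w$, let $\nu$ be the rescaled law $\mathcal N_{w'}$ conditioned on $[0,1]$. Its standard deviation is of order $1/\log s$, so
$$\|f_{\nu,w}-\mathcal N_{w'}\|_1=O(\varepsilon\log s).$$
The same bound holds after applying $P^{[-e_j]}$ to $f_{\nu,w}$.

One transition at width $w_i$ therefore carries $M_{\mathcal N_{w_{i-1}}}$ to $M_{\mathcal N_{w_i}}$. By Lemma 1, the error at each end is $O((\log s)^{-3/2})$. A last transition at width $w_*$ reaches $\nu_*$. These transitions have total cost $o(1)$ and total error $o(1)$. They take $O(s^3\log s)=o(m)$ steps, because $m\asymp s^{2k}$ and $k\ge2$.

**Completion.** Run stationary steps next. Then use transitions through the same densities in reverse order, timed to reach $M_{\mathcal N_{w_0}}$ at step $m_*$. Absorbing the remaining $O(1)$ inputs changes this state by $o(1)$.

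There remain $\ell'=m-m_*=s/(2S_\phi)+O(1)$ outputs. Since $V_\phi/S_\phi=V_\psi/S_\psi$, the mean and variance of $\pi_\phi^{*\ell'}$ also differ from those of $\mathcal N_{w_0}$ by $O(1)$. The arguments used for loading convert the memory into the compressed form of $\phi^{\otimes\ell'}$. The inverse of the compression circuit releases these outputs and leaves the memory blank, with error $o(1)$.

Operations on the memory alone can be merged into adjacent events. Each event followed by its test is a contraction, in norm for LU and in trace norm for LOCC. Hence the approximation errors add, and
$$F^2\ge\prod_j\mu_j^2-o(1).$$
Together with (C8), this proves the lower bound in (2). ∎

## Appendix D: The Remaining Proofs

### 1. Formula (3)

Substituting $a=\beta+\gamma\tilde a$ near $[0,1]$ in (1) gives
$$J_{\rm LU}(\beta,\gamma)=\beta^2+\lambda_k\gamma^2 .$$
Taking $a=-x^k$ near $[0,1]$ shows $\lambda_k\ge2\,k!-1>0$. Integrating $L_a$ against a smooth density $\varrho$ supported in $[0,1]$ shows $\lambda_k\le\int(\varrho^{(k)})^2/\varrho$. This is finite for $\varrho\propto e^{-1/(x(1-x))}$.

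Conversely, convolve the measure $\nu_*$ for $(\beta,\gamma)=(0,1)$ with a smooth kernel of small compact support, and rescale it into $[0,1]$. The resulting values of $\int(\varrho^{(k)})^2/\varrho$ approach $\lambda_k$, because convolution does not increase $\Phi$. ∎

### 2. Proof of Theorem 1

Suppose that the two conditions hold, and take $m=\lfloor rn\rfloor$. A larger memory can simulate a smaller one, and $J_X(0,\gamma)\le\lambda_k\gamma^2$. Theorem 3 with arbitrarily large $\sigma$ therefore gives conversions $\psi^{\otimes n}\to\phi^{\otimes m}$ and $\phi^{\otimes m}\to\psi^{\otimes n}$ with vanishing errors. For non-lattice states they can be LU conversions. The triangle inequality and monotonicity of $B$ give $\delta_n\to0$.

Conversely, suppose that $\delta_n\to0$. Then $C_{\psi\phi}=1$ by Theorem 1 of [3], so $k\ge2$. The same two properties of $B$ show that both $\psi^{\otimes n}\to\phi^{\otimes m_n}$ and $\phi^{\otimes m_n}\to\psi^{\otimes n}$ have vanishing errors.

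At resonance, the optimal unrestricted LOCC fidelity for $m=rn+b\sqrt n+o(\sqrt n)$ with $b>0$ tends to $\exp[-b^2S_\phi^2/(8V_\psi)]<1$ [4]. The optimal fidelity cannot increase with more outputs or fewer inputs. Applying this in both directions gives $m_n=rn+o(\sqrt n)$.

If $s_n/n^{1/(2k)}$ were bounded along a subsequence, we could enlarge the memory so that this ratio tends to some $\sigma\in(0,\infty)$. The hypotheses of Theorem 2 would then hold for large $n$, giving $\limsup F\le\exp(-c\sigma^{-2k})<1$ along the subsequence. This is a contradiction. ∎

### 3. Proof of Theorem 4

Substituting $-\gamma a$ for $a$ in (1) gives $J_X(0,\gamma)=\gamma^2\sup_a\min_{[0,1]}(2a''-a^2)$. Now $a$ is unrestricted for LU. For LOCC it is nonnegative if $\Delta<0$ and nonpositive if $\Delta>0$.

For $\lambda>0$, put $a(x)=\sqrt{3\lambda}\;t\big((\lambda/3)^{1/4}x\big)$. The inequality $2a''-a^2\ge\lambda$ becomes
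$$2t''\ge3t^2+1\tag{D1}$$
on an interval of length $(\lambda/3)^{1/4}$.

Let $t_0$ be the minimum of the strictly convex function $t$ on this interval. By (D1), the quantity $(t')^2-t^3-t$ does not decrease as we move away from the minimizer. Hence
$$(t')^2\ge t^3+t-t_0^3-t_0 .$$
Each side of the minimizer thus has length at most $I(t_0,\infty)$, and at most $I(t_0,0)$ when $t\le0$. The even solutions of $2t''=3t^2+1$, restricted to compact intervals, approach both bounds. A smooth cutoff extends them to admissible functions.

We can write
$$I(t_0,\infty)=\int_0^\infty\frac{dy}{\sqrt{y\,(y^2+3t_0y+3t_0^2+1)}} .$$
This decreases for $t_0\ge0$, so $t_0=0$ is optimal under the constraint $t\ge0$. Its value there is $\frac12\mathrm B(\frac14,\frac14)=\Gamma(1/4)^2/(2\sqrt\pi)$. In all three cases the supremum of the lengths is therefore $2T$. Thus $J_X(0,\gamma)=48T^4\gamma^2$, and (2) gives the stated limit.

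The derivative of $I(t_0,\infty)$ at zero is negative, so the first constant exceeds the second. For $t_0<0$ we have $I(t_0,0)\le2\sqrt{|t_0|/(1+t_0^2)}\le\sqrt2$, so the second exceeds the third. The decimals are numerical evaluations of the integrals. ∎

### 4. Proof of Proposition 1

If two tensor powers have the same nonzero Schmidt coefficients, additivity of cumulants gives $k=\infty$.

Conversely, $k=\infty$ implies $Z_\psi'/Z_\psi=rZ_\phi'/Z_\phi$ near $z=1$, and hence as meromorphic functions on $\mathbb C$. The function $Z_\phi$ has a zero, since otherwise Hadamard's factorization theorem would make it the exponential of an affine function and force $V_\phi=0$. Comparing residues at this zero shows that $r=l'/l$ for positive integers $l,l'$. Then $Z_\psi^l=Z_\phi^{l'}$. By linear independence of exponentials, $\psi^{\otimes l}$ and $\phi^{\otimes l'}$ have the same nonzero Schmidt coefficients. ∎
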